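# HYPERBOLOID CUTS AND THE COST OF INEXACT EVALUATIONS FOR SPLIT COMMON FIXED POINT PROBLEMS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

We ask how many evaluations are needed to solve the split common fixed point problem of demicontractive operators on $\mathbb R^d$, $d\ge2$, to residual $\varepsilon$ when each evaluation has an arbitrary error of norm at most $\eta$. We assume that a bound $R$ on the distance to the solution set is known and that $\varepsilon/\eta$ exceeds a constant depending on the linear operator $A$. The answer is governed by a number $M$ proportional to $R\eta/\varepsilon^2$. For small $M$, logarithmically many evaluations suffice. Once $M$ exceeds both $\log^2(\varepsilon/\eta)$ and a constant depending on $A$, the optimal number has order $M^{d-1}$ if $A$ is surjective, and order $M^d$ if $A$ is injective but not surjective. For the remaining $A$ it has order $M^{d-1}$ up to a logarithmic factor. An example shows that a published hybrid method with nonconvex cuts can fail.

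**Keywords:** split common fixed point problem, demicontractive operator, inexact evaluation, nonconvex cut, selection technique, oracle complexity.

**MSC2020:** 47J25, 47H10, 65K10, 68Q25.

## 1. Introduction

In what follows, $\mathcal H_1=\mathbb R^d$ with $d\ge2$, $\mathcal H_2$ is any real Hilbert space, and $A:\mathcal H_1\to\mathcal H_2$ is a nonzero linear operator. We scale the norm of $\mathcal H_2$ so that $\|A\|\le1$. The rank of $A$ is $m$, and its least nonzero singular value is $\sigma$.

Given finitely many operators $S_i$ on $\mathcal H_1$ and $T_j$ on $\mathcal H_2$, the split common fixed point problem (SCFPP) asks for a point of
$$\Omega=\Big\{x\in\bigcap_i Fix(S_i):\ Ax\in\bigcap_j Fix(T_j)\Big\}.\tag{1}$$
It goes back to Censor and Segal [2], and Moudafi [11] treated demicontractive operators. Yao, Guo and Zhu [15] used the technique of selecting the operators with the largest residuals.

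Mouktonglang and Suparatulatorn [12] combined this technique with inertia and the hybrid method of Nakajo and Takahashi [13]. They cut with the sets
$$C_n=\{v:\|w_n-v\|\le\|z_n-v\|+\eta_n\}.\tag{2}$$
This is the cut obtained when the value of a quasi-nonexpansive operator at $z_n$ is known only to within $\eta_n$. It is treated as convex in [12]. For $0<\eta_n<\|w_n-z_n\|$, however, it is the nonconvex side of a sheet of a hyperboloid, and Example 4.1 shows that the method of [12] can fail. Convex relaxations of (2) stop being useful at residuals of order $\sqrt{\eta_n R}$, whereas (2) itself excludes points down to residuals of order $\eta_n$. This suggests our question: *what does it cost to reach a residual between $\eta$ and $\sqrt{\eta R}$?*

In one **call**, an algorithm chooses $z\in\mathcal H_1$ and $y\in\mathcal H_2$ and receives all $S_iz$ and $T_jy$, each with an arbitrary error of norm at most $\eta>0$. Only calls are counted. The algorithm knows $A$, a point $x_1$, a bound $R\ge\operatorname{dist}(x_1,\Omega)$, and a number $\gamma\in(0,1]$ such that all the operators are $(1-\gamma)$-demicontractive. It must return an **$\varepsilon$-solution**, that is, a point $z$ with
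$$\operatorname{res}(z):=\max\Big\{\max_i\|z-S_iz\|,\ \max_j\|Az-T_jAz\|\Big\}\le\varepsilon .$$
Let $N$ be the least number of calls with which a deterministic algorithm always succeeds, and put
$$M=\frac{R\eta}{\gamma\varepsilon^2}.$$

Suppose that $16\eta\le\sigma\varepsilon$. If $M\le1/64$, we show that $N\le1+3d\log(1+8R/(\gamma\varepsilon))$. If $M\ge\max\{20/\sigma,\log^2(\varepsilon/\eta)\}$, we prove the following, with constants depending only on $d$ and $\sigma$.

| Operator $A$ | Order of $N$ |
|---|---|
| surjective | $M^{d-1}$ |
| injective, not surjective | $M^{d}$ |
| neither | between $M^{d-1}$ and $M^{d-1}\log(\varepsilon/\eta)$ |

The lower bounds also hold for randomized algorithms. The upper bounds also deliver a point at most $\varepsilon$ farther from $x_1$ than $P_\Omega x_1$ is.

With exact evaluations, Huang, Khachiyan and Sikorski [6] reach residual $\varepsilon$ for a nonexpansive operator in $O(d\log(1/\varepsilon))$ evaluations. Bravo, Cominetti and Pavez-Signé [1] give rates for nonexpansive operators under decaying errors, and Kimura [8] allows nonsummable errors in the projection step of the shrinking projection method. For one nonexpansive operator, under a boundedness assumption, a bound of Lee [9] gives residual $O(1/n+\eta\log n)$ after $n$ evaluations, so there is no barrier at $\sqrt\eta$ in that class. The exponent $d-1$ also occurs for Brouwer fixed points of Lipschitz maps [3]. We know of no earlier complexity bounds for demicontractive operators below the level $\sqrt{\eta R}$.

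We borrow several classical ideas: the center of gravity method of Levin and Newman, objective cuts and resisting oracles (see [14]), shallow cuts (see [4]), and the fact that a cone condition confines a set to Lipschitz graphs (see [10, Chapter 15]).

## 2. Preliminaries

We write $B(c,\rho)$ for a closed ball. A set is *$\delta$-separated* if its distinct points are at least $\delta$ apart. By comparing volumes, a $\delta$-separated subset of a $k$-dimensional ball of radius $\rho$ has at most $(1+2\rho/\delta)^k$ points, and a maximal one has at least $(\rho/\delta)^k$ points.

**Definition 2.1.** An operator $U$ on a Hilbert space is *$(1-\gamma)$-demicontractive* if
$$\langle Uy-y,v-y\rangle\ge\frac\gamma2\|Uy-y\|^2\tag{3}$$
for all $y$ and all $v\in Fix(U)$. We call $I-U$ *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Uy_n\to0$ imply $Uy=y$.

**Lemma 2.1.** *Let $U$ satisfy (3) and let $\|g-(Uy-y)\|\le\eta$. Then every $v\in Fix(U)$ satisfies $\|y+\gamma g-v\|\le\|y-v\|+\gamma\eta$, or equivalently*
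$$\langle g,v-y\rangle+\eta\|v-y\|\ge\frac\gamma2\big(\|g\|^2-\eta^2\big).\tag{4}$$

*Proof.* By (3), $\|y+\gamma(Uy-y)-v\|\le\|y-v\|$. Apply the triangle inequality and square. □

Thus (4) is a cut of the form (2). If $\|g\|>\eta$, it excludes $y$. It nevertheless contains both points $y\pm h$ when $h\perp g$ and $\|h\|=\gamma\|g\|^2/(2\eta)$. Hence no convex relaxation that is valid on $B(y,R)$ excludes $y$ once $\gamma\|g\|^2\le2\eta R$.

**Lemma 2.2.** *Let $\ell\le R$, let $Z\subset B(x_1,R)$ be $\ell$-separated, and let $V$ be a $k$-dimensional subspace. Suppose that $\operatorname{dist}(z'-z,V)\le\frac12\|z'-z\|$ whenever $z,z'\in Z$ and $\|z'-z\|\ge10\ell$. Then $|Z|\le21^d(2R/\ell)^k$.*

*Proof.* A maximal $10\ell$-separated subset $Z'$ of $Z$ satisfies $|Z|\le21^d|Z'|$. Orthogonal projection onto $V$ maps $Z'$ injectively onto an $8\ell$-separated subset of a $k$-dimensional ball of radius $R$. □

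**Lemma 2.3.** *Let $K\subset\mathbb R^d$ be a convex body with centroid $z$ and width $w$ in the unit direction $u$. For $s\ge0$,*
$$\operatorname{vol}\{v\in K:\langle u,v-z\rangle\ge-s\}\le\Big(1-\frac1e+\frac{ds}w\Big)\operatorname{vol}K .$$

*Proof.* The case $s=0$ is Grünbaum's theorem [5]. Over any section orthogonal to $u$, the body contains two cones of total height $w$. So each section has $(d-1)$-volume at most $d\operatorname{vol}K/w$. □

**Lemma 2.4** (John [7]). *Every convex body in $\mathbb R^d$ contains an ellipsoid whose dilation by the factor $d$ about its center contains the body.*

## 3. Main results

We assume that all $S_i$ and $T_j$ are $(1-\gamma)$-demicontractive, that all $I-S_i$ and $I-T_j$ are demiclosed at zero, and that $\Omega\ne\emptyset$. Then $\Omega$ is closed and convex. Let $\bar z=P_\Omega x_1$, so that $\bar z\in B(x_1,R)$. An $\varepsilon$-solution $z$ is called **$\varepsilon$-best** if $\|z-x_1\|\le\|\bar z-x_1\|+\varepsilon$. Assume that $16\eta\le\varepsilon$ and set
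$$\kappa=\frac{2\eta}\varepsilon\le\frac18,\qquad b=\frac{\gamma\varepsilon}4,\qquad r=\frac b\kappa=\frac R{8M}.$$

To **cut at $z$**, make a call at $(z,Az)$. Among the computed values of $S_iz-z$ and $T_jAz-Az$, select one of largest norm and denote it by $g$.

- If $\|g\|\le\varepsilon-\eta$, *record* $z$. Let $\Gamma=I$ and let $a$ be the unit vector pointing from $z$ to $x_1$ (any unit vector if $z=x_1$).
- Otherwise, let $\Gamma=I$ if $g$ comes from some $S_i$, and $\Gamma=A$ if it comes from some $T_j$. Put $a=\Gamma^*g/\|g\|$.

In both cases $\|a\|\le1$, and the cut is
$$C(z)=\{v:\langle a,v-z\rangle+\kappa\|\Gamma(v-z)\|\ge b\}.\tag{5}$$
We call it *sharp* if $\|a\|\ge8\kappa$ and *flat* otherwise.

**Lemma 3.1.** *Either $z$ is recorded and is $\varepsilon$-best, or $\bar z\in C(z)$.*

*Proof.* A recorded point is an $\varepsilon$-solution. If it is not $\varepsilon$-best, then
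$$\langle a,\bar z-z\rangle\ge\|z-x_1\|-\|\bar z-x_1\|>\varepsilon\ge b.$$
If $z$ is not recorded, apply (4) with $y=\Gamma z$ and $v=\Gamma\bar z$, and divide by $\|g\|\ge15\varepsilon/16$. It remains to note that $\eta/\|g\|\le\kappa$ and $\frac\gamma2(\|g\|-\eta)\ge b$. □

Our methods return the recorded point nearest to $x_1$. By Lemma 3.1, this point exists and is $\varepsilon$-best unless $\bar z$ lies in every cut made.

---

**Algorithm 3.1**

**Initialization:** Put $\ell_n=2^{-n}R$, let $J\ge0$ be least with $\ell_J\le r/8$, and set $Z_0=\{x_1\}$. At any time, $E$ denotes the set of points of $B(x_1,R)$ that lie in all cuts made so far.

**Step 1.** For $n=1,\dots,J$, start with $Y_n=\emptyset$. While $E$ contains a point $z$ at distance at least $\ell_n$ from every point of $Y_n$, cut at $z$, and add $z$ to $Y_n$ if the cut is sharp. Then set
$$Z_n=\{z\in Y_n:B(z,\ell_n)\cap E\ne\emptyset\}.$$

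**Step 2.** For each $c\in Z_J$, start with $K=B(c,\ell_J+b/2)$. While $\operatorname{vol}K\ge\operatorname{vol}B(0,b/2)$, cut at the centroid $z$ of $K$. If $a=0$, pass to the next $c$. Otherwise replace $K$ by $\{v\in K:\langle a,v-z\rangle\ge0\}$.

**Step 3.** Return the recorded point nearest to $x_1$.

---

**Theorem 3.1.** *Let $16\eta\le\varepsilon$. Algorithm 3.1 returns an $\varepsilon$-best solution. If $M\le1/64$, it makes at most $1+3d\log(1+8R/(\gamma\varepsilon))$ calls. Otherwise it makes at most*
$$(CM)^{d-1}\log(\varepsilon/\eta)+(CM)^m$$
*calls, where $C$ is an absolute constant. The last term can be omitted if $A$ is surjective and $16\eta\le\sigma\varepsilon$.*

*Proof.* **Claim 1.** Step 1 makes at most $(1+144M)^m$ flat cuts, and none if $A$ is surjective and $16\eta\le\sigma\varepsilon$.

A flat cut has $\Gamma=A$ and $a\perp\ker A$. Let $P$ be the orthogonal projection onto $(\ker A)^\perp$. By (5), every $v\in C(z)$ satisfies $b\le9\kappa\|P(v-z)\|$. Later cuts in Step 1 are made at points of $C(z)$. Hence the points $Pz$ coming from flat cuts are $r/9$-separated in an $m$-dimensional ball of radius $R$, which gives the bound. If $A$ is surjective, then $\|a\|\ge\sigma$, and $16\eta\le\sigma\varepsilon$ means that $\sigma\ge8\kappa$.

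**Claim 2.** For $1\le n\le J$, we have $|Y_n|\le5^d|Z_{n-1}|$ and $|Z_n|\le357^d\,2^{(n+1)(d-1)}$.

After stage $n-1$, the balls of radius $\ell_{n-1}=2\ell_n$ about the points of $Z_{n-1}$ cover $E$. Since $Y_n$ is $\ell_n$-separated, the first bound follows.

At the end of stage $n$, choose $v_z\in B(z,\ell_n)\cap E$ for each $z\in Z_n$. Let $u_z=a/\|a\|$, where $a$ belongs to the cut at $z$. This cut is sharp and contains every $v_{z'}$, so
$$\langle u_z,v_{z'}-z\rangle\ge-\tfrac18\|v_{z'}-z\|.$$
Divide $Z_n$ into at most $17^d$ classes, in each of which all $u_z$ lie within $1/8$ of one unit vector $u$. For $z,z'$ in the same class,
$$\langle u,z'-z\rangle\ge-\tfrac14\|z'-z\|-\tfrac54\ell_n .$$
The same inequality holds with $z$ and $z'$ exchanged. So Lemma 2.2 applies to each class with $V=u^\perp$, and the second bound follows.

**Claim 3.** The number of calls is as stated.

By Lemma 2.3 with $s=0$, Step 2 makes at most $1+3d\log(1+2\ell_J/b)$ calls for each $c$. Moreover,
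$$\frac{2\ell_J}b\le\min\Big\{\frac{8R}{\gamma\varepsilon},\frac\varepsilon{8\eta}\Big\}.$$
If $M\le1/64$, then $J=0$ and we are done. Otherwise $2^J<128M$. Since $d\ge2$, the bounds of Claim 2 form a geometric series, and factors exponential in $d$ can be absorbed into $C^{d-1}$. Adding Claim 1 gives the assertion.

**Claim 4.** The point $\bar z$ does not lie in every cut.

Suppose that it does. Then $\bar z\in B(c,\ell_J)$ for some $c\in Z_J$. Every centroid $z$ used for this $c$ satisfies $\|\bar z-z\|\le2\ell_J+b/2\le r/2$. By (5), $\langle a,\bar z-z\rangle\ge b/2$. Hence $a\ne0$, and $K$ always contains $B(\bar z,b/2)$. The loop would never end, contrary to Claim 3. □

The logarithm arises because Step 2 starts afresh in each ball. For surjective $A$, we can move it to a lower-order term by passing thin slabs from each scale to the next.

**Theorem 3.2.** *Let $A$ be surjective, $16\eta\le\sigma\varepsilon$ and $M\ge1$. An $\varepsilon$-best solution can be found with at most*
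$$C(d,\sigma)\big(M^{d-1}+M^{d-2}\log(2M)\log(\varepsilon/\eta)\big)$$
*calls.*

*Proof.* If $\sigma\varepsilon<640d\eta$, this follows from Theorem 3.1. So assume that $\lambda:=\kappa/\sigma$ satisfies $40d\lambda\le1/8$. Below, $C_d$ denotes constants that depend only on $d$.

Every cut has $\sigma\le\|a\|\le1$. With $u=a/\|a\|$, every $v\in C(z)$ therefore satisfies
$$\langle u,v-z\rangle+\lambda\|v-z\|\ge b.\tag{6}$$
Let $F$ be the set of points of $\mathbb R^d$ that satisfy (6), with $0$ in place of $b$, for all cuts made so far.

The method runs through the levels $\ell=R,R/2,\dots$, ending with the first level at which $40d\lambda\ell<b$. At each level it holds a family of *cells* $B(c,\ell)$ that cover $F\cap B(x_1,R)$ and have $\ell$-separated centers in $B(x_1,R)$. Each cell carries a convex body $K\subset B(c,2\ell)$. At the first level, the only cell is $B(x_1,R)$ and $K=B(x_1,2R)$.

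A cell is *active* if it meets $F$ and all widths of its body exceed $40d\lambda\ell$. In one *round*, for every cell that is active at the start of the round, we cut at the centroid $z$ of $K$ and replace $K$ by
$$\{v\in K:\langle u,v-z\rangle\ge-4\lambda\ell\}.$$
By Lemma 2.3, this multiplies the volume by at most $3/4$. Rounds are repeated until no cell is active.

At the next level $\ell'=\ell/2$, the centers form a maximal $\ell'$-separated subset of $F\cap B(x_1,R)$. A new center $c$ lies in an old cell whose body has width at most $40d\lambda\ell$ in some unit direction $\nu$. The new body is
$$\{v\in B(c,2\ell'):|\langle\nu,v-c\rangle|\le120d\lambda\ell'\}.\tag{7}$$

**Claim 1.** At all times, each cell has the following property. If $y\in F\cap B(c,\ell)$, $\|h\|\le\ell$, and $y+th\in F$ for some $t\ge1$, then $y+h\in K$.

This holds initially and is preserved when $F$ shrinks. Write $y+h=(1-\frac1t)y+\frac1t(y+th)$. After a cut at the centroid $z$, we have $\|y-z\|\le3\ell$, and so
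$$\langle u,y+h-z\rangle\ge-\lambda\Big[\big(1-\tfrac1t\big)\|y-z\|+\tfrac1t\big(\|y-z\|+t\ell\big)\Big]\ge-4\lambda\ell .$$
Now consider a new cell with center $c$. The property of the old cell, applied at the point $c$, gives
$$|\langle\nu,v-c\rangle|\le40d\lambda\max\{2\ell',\|v-c\|\}\qquad(v\in F).$$
For $y,h,t$ as in the claim at level $\ell'$, it follows that
$$|\langle\nu,y+h-c\rangle|\le40d\lambda\Big[2\big(1-\tfrac1t\big)+\tfrac{1+t}t\Big]\ell'\le120d\lambda\ell'.$$

**Claim 2.** Fix $k$. At any time, at most $C_d(R/\ell)^k$ cells both meet $F$ and have $K-K$ within distance $\ell/8$ of some $k$-dimensional subspace.

For each such cell, call the subspace $V_c$ and choose $y_c\in F\cap B(c,\ell)$. By Claim 1,
$$\operatorname{dist}(y_{c'}-y_c,V_c)\le\tfrac18\|y_{c'}-y_c\|\quad\text{whenever }\|y_{c'}-y_c\|\ge\ell .$$
By compactness, the cells can be divided into $C_d$ classes, in each of which the orthogonal projections onto the $V_c$ lie within $1/8$ of the projection onto one $k$-dimensional subspace $V$. Within a class, $\|c'-c\|\ge10\ell$ implies
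$$\operatorname{dist}(c'-c,V)\le\tfrac14\big(\|c'-c\|+2\ell\big)+2\ell\le\tfrac12\|c'-c\|.$$
Lemma 2.2 now gives the claim.

**Claim 3.** Level $\ell$ makes at most $C_d\big((R/\ell)^{d-1}+(R/\ell)^{d-2}\log(1/\lambda)\big)$ calls.

Let $\alpha_1\ge\dots\ge\alpha_d$ be the semi-axes of the ellipsoid of Lemma 2.4 for the body of an active cell. Then $2d\alpha_d\ge40d\lambda\ell$, so $\alpha_d\ge20\lambda\ell$. Comparing volumes shows that a level has at most $C_d\log(1/\lambda)$ rounds. This settles the first level.

When a level ends, every cell that meets $F$ has a body of width at most $\ell/8$ in some direction. By Claim 2 with $k=d-1$, there are at most $C_d(R/\ell)^{d-1}$ such cells. Each contains at most $5^d$ new centers. Thus every level has at most $C_d(R/\ell)^{d-1}$ cells.

After the first level, (7) shows that each body starts with volume at most $C_d\lambda\ell^d$. A cell still active after $j$ rounds therefore satisfies
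$$\alpha_{d-1}^{d-1}\cdot20\lambda\ell\le\alpha_1\cdots\alpha_d\le C_d(3/4)^j\lambda\ell^d .$$
For some $j=j_0(d)$, this forces $2d\alpha_{d-1}\le\ell/8$. Then $K-K$ lies within $\ell/8$ of the span of the $d-2$ longest axes. By Claim 2 with $k=d-2$, at most $C_d(R/\ell)^{d-2}$ cells remain active after $j_0$ rounds. This proves the claim.

At the last level $R/\ell\le640dM/\sigma$. Summing Claim 3 over the levels gives the stated number of calls.

**Claim 4.** The point $\bar z$ does not lie in every cut.

Otherwise, (6) shows that $B(\bar z,b/2)\subset F$ at all times. Take a cell of the last level that contains $\bar z$. By Claim 1, its body always contains $B(\bar z,\min\{\ell,b/2\})$. Since $\min\{2\ell,b\}>40d\lambda\ell$, the cell stays active forever, contrary to Claim 3. □

We turn to lower bounds. They need only one operator on each space.

**Theorem 3.3.** *Let $16\eta\le\varepsilon$. Suppose that an algorithm, possibly randomized, makes at most $n$ calls and returns an $\varepsilon$-solution with probability at least $1/2$, for every problem with the given $A,x_1,R,\gamma$ and every choice of errors. Then*
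$$2(n+1)\ge(M/5)^{d-1}.$$
*If $A$ is injective but not surjective, then also $2(n+1)\ge(\sigma M/5)^d$. For deterministic algorithms, both bounds remain true when only $C^\infty$ operators are allowed.*

*Proof.* Let $\Pi=\{y:\langle y-y_0,\nu\rangle=0\}$ be a hyperplane in a Hilbert space, with $\|\nu\|=1$. Put $G(y)=-2\varepsilon\nu$ if $\langle y-y_0,\nu\rangle\ge0$, and $G(y)=2\varepsilon\nu$ otherwise. With $\rho=5\gamma\varepsilon^2/(2\eta)$, define for $p\in\Pi$
$$U_py=\begin{cases}p,&\|y-p\|<\rho,\\[2pt] y+G(y)+\eta\dfrac{p-y}{\|p-y\|},&\|y-p\|\ge\rho .\end{cases}$$
We have $\langle G(y),p-y\rangle\ge0$. In the second case, $D=U_py-y$ therefore satisfies
$$\|D\|>\varepsilon,\qquad\langle D,p-y\rangle\ge\eta\rho=\tfrac52\gamma\varepsilon^2>\tfrac\gamma2\|D\|^2.\tag{8}$$
So $U_p$ is $(1-\gamma)$-demicontractive with $Fix(U_p)=\{p\}$. Also $\|y-U_py\|\ge\min\{\varepsilon,\|y-p\|\}$, so $I-U_p$ is demiclosed at zero. Whenever $\|y-p\|\ge\rho$, the answer $y+G(y)$ has an admissible error and does not depend on $p$. We give this answer there, and exact answers elsewhere.

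For the first bound, take $S_1=U_p$ and $T_1=I$, with $\Pi$ passing through $x_1$. Let $p$ range over a $2\rho$-separated set $\mathcal P\subset\Pi\cap B(x_1,R)$ with $|\mathcal P|\ge(M/5)^{d-1}$.

For the second bound, take $S_1=I$ and $T_1=U_p$, with $\Pi$ containing the range of $A$. Let $\mathcal P$ be the image under $A$ of a $2\rho/\sigma$-separated subset of $B(x_1,R)$ with at least $(\sigma M/5)^d$ points. This image is again $2\rho$-separated.

Fix the random seed and run the algorithm with the answers $y+G(y)$ everywhere, evaluating the identity exactly. Mark the points at which $U_p$ is requested. Also mark the output in the first case, or its image under $A$ in the second. The marked points meet at most $n+1$ of the disjoint open balls of radius $\rho$ about the points of $\mathcal P$. For every other $p$, the true run is identical, and its output has residual greater than $\varepsilon$ by (8). Averaging over $p$ and the seed gives $1/2\le(n+1)/|\mathcal P|$.

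Finally, let the algorithm be deterministic and let $p$ be missed in this way. Let $y_k$ be the distinct marked points and $D_k=U_py_k-y_k$. By (8), the inequality $\langle D_k,p-y\rangle>\frac\gamma2\|D_k\|^2$ persists on small disjoint balls about the $y_k$. Choose smooth functions $\chi_k$ with values in $[0,1]$, supported in these balls, with $\chi_k(y_k)=1$. Set
$$Uy=y+\sum_k\chi_k(y)D_k+\Big(1-\sum_k\chi_k(y)\Big)(p-y).$$
Condition (3) is convex in $Uy-y$, so it holds for $U$ with $v=p$. On the small balls, $\langle Uy-y,p-y\rangle$ is bounded away from zero, and hence so is $\|Uy-y\|$. Elsewhere $Uy=p$. Thus $Fix(U)=\{p\}$ and $I-U$ is demiclosed at zero. Since $U$ agrees with $U_p$ at the marked points, the algorithm fails on $U$ as well. □

**Corollary 3.1.** *Let $16\eta\le\sigma\varepsilon$ and $M\ge\max\{20/\sigma,\log^2(\varepsilon/\eta)\}$. Then $N$ has the orders listed in Section 1, with constants depending only on $d$ and $\sigma$.*

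*Proof.* The lower bounds follow from Theorem 3.3. For surjective $A$, use Theorem 3.2 and $\log(2M)\log(\varepsilon/\eta)\le2M$. In the other two cases, use Theorem 3.1 with $m=d$ and $m\le d-1$, respectively. □

For example, let $R=\gamma=1$ and $\varepsilon=\eta^q$, and let $\eta\to0$. If $0<q<1/2$, then $N=O(d\log(1/\eta))$. If $1/2<q<1$, then $N$ has order $\eta^{-(2q-1)(d-1)}$ for surjective $A$, and order $\eta^{-(2q-1)d}$ for injective, nonsurjective $A$.

The convergence sought in [12] follows for every vanishing sequence of error levels.

**Corollary 3.2.** *Let $0<\eta_n\to0$, and let $z_n$ be the output of Algorithm 3.1 with $\eta=\eta_n$ and $\varepsilon=16\eta_n$. Then $z_n\to P_\Omega x_1$.*

*Proof.* The sequence is bounded and $\operatorname{res}(z_n)\to0$. By demiclosedness, each cluster point lies in $\Omega$. Each cluster point is also no farther from $x_1$ than $\bar z$ is, so it equals $\bar z$. □

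## 4. Multiple-sets split feasibility problem

Given finitely many closed convex sets $U_i\subset\mathcal H_1$ and $V_j\subset\mathcal H_2$, this problem asks for a point of
$$\Phi=\Big\{x\in\bigcap_iU_i:\ Ax\in\bigcap_jV_j\Big\},$$
which we assume is nonempty. Metric projections satisfy (3) with $\gamma=1$ and have the required demiclosedness. This gives the following result.

**Corollary 4.1.** *Theorems 3.1 and 3.2 and Corollary 3.2 hold with $S_i=P_{U_i}$, $T_j=P_{V_j}$, $\gamma=1$ and $\Omega=\Phi$.*

The method of [12] takes $x_{n+1}$ to be the point of $C_n\cap Q_n$ nearest to $x_1$, where $C_n$ is (2), $Q_1=\mathcal H_1$ and
$$Q_n=\{v\in Q_{n-1}:\langle x_1-x_n,x_n-v\rangle\ge0\}.$$
When $C_n$ is not convex, the next half-space need not contain the solutions. The following example contradicts Theorems 3.1 and 4.1 of [12]. It does not affect their case $\eta_n\equiv0$.

**Example 4.1.** Let $\mathcal H_1=\mathcal H_2=V_1=\mathbb R^2$, $A=I$, and
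$$U_1=\{v_1\ge85\},\quad U_2=\{4v_1+3v_2\ge423\},\quad U_3=\{v_1+v_2\le0\}.$$
Then $(423,-423)\in\Phi$. Run Algorithm 4.1 of [12] from $x_0=x_1=0$, without inertia, with step parameter $3/5$ and $\eta_1=\eta_2=\eta_3=27$. Thus $z_n=x_n$, and $w_n$ lies three fifths of the way from $x_n$ to its projection onto the most distant $U_i$.

The first step selects $U_1$ and gives $w_1=(51,0)$. The triangle inequality shows that the unique nearest point of $C_1$ is $x_2=(12,0)$. Hence $Q_2=\{v_1\ge12\}$.

The second step selects $U_2$ and gives $w_2=x_2+(36,27)$. Write $v=x_2+(\xi,\zeta)$ and $\varrho=\|v-x_2\|$. Then
$$v\in C_2\iff\varrho+\zeta+\tfrac43\xi\ge24 .$$
If $v\in Q_2$ and $\|v\|^2\le288$, then $\varrho\le12$ and $0\le\xi\le(144-\varrho^2)/24\le12-\varrho$. Consequently
$$\varrho+\zeta+\tfrac43\xi\le16+\tfrac23\varrho\le24,$$
with equality throughout only at $v=(12,12)$. The unique nearest point is therefore $x_3=(12,12)$.

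All later iterates lie in $Q_3\subset\{v_1+v_2\ge24\}$, which is at positive distance from $\Phi$. (If the initialization in [12] is read as $C_1=\mathcal H_1$, the same happens one step later.)

## 5. Conclusions

For demicontractive operators on $\mathbb R^d$, hyperboloid cuts reach residuals proportional to the evaluation error $\eta$. Below the level $\sqrt{R\eta/\gamma}$, the cost becomes a power of $M$. Under the hypotheses of Corollary 3.1, the exponent is $d$ when $A$ is injective but not surjective, and $d-1$ otherwise.

A logarithmic gap remains when $A$ is neither injective nor surjective, and we have not determined the exact order when $M$ lies below the range of Corollary 3.1. Our lower bounds use operators with no uniform Lipschitz constant, so they do not determine the cost for metric projections or for a prescribed Lipschitz class.

## REFERENCES

[1] *M. Bravo, R. Cominetti and M. Pavez-Signé*, Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces, Math. Program., **175** (2019), 241-262.

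[2] *Y. Censor and A. Segal*, The split common fixed point problem for directed operators, J. Convex Anal., **16** (2009), 587-600.

[3] *X. Chen and X. Deng*, Matching algorithmic bounds for finding a Brouwer fixed point, J. ACM, **55** (2008), Article 13.

[4] *M. Grötschel, L. Lovász and A. Schrijver*, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[5] *B. Grünbaum*, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math., **10** (1960), 1257-1261.

[6] *Z. Huang, L. Khachiyan and K. Sikorski*, Approximating fixed points of weakly contracting mappings, J. Complexity, **15** (1999), 200-213.

[7] *F. John*, Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant, Interscience, New York, 1948, 187-204.

[8] *Y. Kimura*, Approximation of a common fixed point of a finite family of nonexpansive mappings with nonsummable errors in a Hilbert space, J. Nonlinear Convex Anal., **15** (2014), 429-436.

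[9] *J. Lee*, Optimal oracle complexity of dual Halpern iteration in normed spaces, arXiv:2610.26484 (2026).

[10] *P. Mattila*, Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, 1995.

[11] *A. Moudafi*, The split common fixed point problem for demicontractive mappings, Inverse Probl., **26** (2010), Article ID 055007.

[12] *T. Mouktonglang and R. Suparatulatorn*, Inertial hybrid projection methods with selection techniques for split common fixed point problems in Hilbert spaces, U.P.B. Sci. Bull. Ser. A.

[13] *K. Nakajo and W. Takahashi*, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl., **279** (2003), 372-379.

[14] *A. S. Nemirovsky and D. B. Yudin*, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[15] *Y. Yao, B. Guo and L. J. Zhu*, Approximation methods with selection techniques for the split common fixed points problem, J. Nonlinear Convex Anal., **21** (2020), 441-450.
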